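\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\logit}{logit}

\begin{document}
\title{Equilibria of Alpha-Beta Pruning on Real-Valued Trees:\\
Identical Distributions Need Not Be the Hardest}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suzuki and Niida proved that, on a uniform binary AND-OR tree, the hardest independent distribution (ID) for alpha-beta pruning is identically distributed (IID), even if the probability of the root is fixed in $(0,1)$. Peng et al.\ extended the constrained statement to balanced trees. We show that these results fail for minimax trees with real leaf values, although the algorithm knows the distribution and may order the children adaptively. Our main result is a sequence of balanced, non-uniform trees with $n$ leaves and bounded branching on which some ID costs at least $n^{\varepsilon}$ times as much as every IID. The constant $\varepsilon>0$ is very small, and the bound on the branching is very large. On the uniform binary tree of every height at least 4, some ID costs more than every IID by a constant factor that does not depend on the height. Both gaps remain when the value of the root is required to have any given continuous distribution.
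\end{abstract}

\section{Introduction}

Alpha-beta pruning evaluates a minimax tree by a depth-first search that omits leaves irrelevant to the root. Fuller, Gaschnig and Gillogly \cite{FGG73}, Knuth and Moore \cite{KM75}, Baudet \cite{Ba78} and Pearl \cite{Pe80,Pe82} analyzed its expected cost when the leaves carry independent and identically distributed (IID) real numbers. On uniform trees with continuous IID values, no algorithm has a smaller exponential growth rate \cite{Pe82,Ta83}.

Can an independent distribution (ID) be harder if the law is allowed to vary from leaf to leaf? For AND-OR trees, where there are only two values, the answer is no. Liu and Tanaka \cite{LT07} stated this for uniform binary trees. Suzuki and Niida proved it through a stronger, constrained statement, which was later extended to balanced trees.

\begin{theorem}[Suzuki and Niida \cite{SN15} for uniform binary trees; Peng et al.\ \cite{PPNTY17}]\label{thm:known}
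Let $T$ be a balanced AND-OR tree and let $0<r<1$. Among the IDs under which the root has value $0$ with probability $r$, every maximizer of the cost of the best alpha-beta pruning algorithm is an IID.
\end{theorem}

By compactness and continuity, it follows that no ID on $T$ costs more than the hardest IID. Suzuki \cite{Su18} extended Theorem~\ref{thm:known} to algorithms that are not depth-first.

All of these results concern two values. An extension to real values would say that the classical IID analysis already covers the worst independent distribution. We show that there is no such extension to balanced trees, even up to a factor $n^{o(1)}$, where $n$ is the number of leaves. Let $\cost(d)$ be the expected cost of the best alpha-beta pruning algorithm against $d$. Let $W(T)$ be the maximum of $\cost(d)$ over all real-valued IIDs on $T$.

\medskip\noindent
\textbf{Main Theorem} (Theorem~\ref{thm:main}).
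\textit{There are $\varepsilon>0$, balanced minimax trees $T_k$ of height $6k$ with branching bounded independently of $k$, and IDs $d_k$ on $T_k$, such that for all large $k$,}
\[
\cost(d_k)\ \ge\ n^{\varepsilon}\,W(T_k).
\]

The branching of $T_k$ varies with the depth, with period 6. For the trees considered by Suzuki and Niida, we obtain a constant gap.

\medskip\noindent
\textbf{Theorem \ref{thm:binary}.}
\textit{There is $\kappa>0$ such that, for every $h\ge4$, the uniform binary minimax tree $T$ of height $h$ has an ID $d$ with $\cost(d)\ge(1+\kappa)W(T)$.}

\medskip
The difficulty in both theorems is that the algorithm can exploit any asymmetry by starting with the more favorable child. We need two different sub-trees such that \emph{both} orders are expensive.

Section~\ref{sec:iid} bounds $W(T)$ in terms of bi-valued costs. Sections~\ref{sec:main} and \ref{sec:binary} prove the two theorems, and Section~\ref{sec:root} adds a constraint on the root. Section~\ref{sec:compare} shows that, on the distributions $d_k$, alpha-beta pruning is polynomially slower than bisection with bi-valued tests. This contrasts with the optimality results above. It also contrasts with the correlated model of Boige, Boumaza and Scherrer \cite{BBS25}, where the set of values is fixed and finite, and alpha-beta pruning has the same growth rate as the hardest test.

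\section{Notation and Conventions}

In a \emph{minimax tree}, layers of MAX nodes and MIN nodes alternate. Each leaf has a real value, and an internal node has the maximum or the minimum of the values of its children. The tree is \emph{balanced} if all leaves have the same depth and internal nodes of equal depth have equally many children, at least two. It is \emph{uniform} if, moreover, this number does not depend on the depth. All our trees are balanced. A law is \emph{continuous} if it has no atoms.

An \emph{alpha-beta pruning algorithm} is specified by a rule for traversing the tree depth-first. The rule selects each next child on the basis of the distribution, coin tosses, and the values of the leaves passed so far. Each node is entered with a \emph{window} $(\alpha,\beta)$. The root has the window $(-\infty,\infty)$, and the first child of a node inherits the window of that node. When a child of a MAX node is finished and has value $y$, the lower end $\alpha$ is replaced by $\max(\alpha,y)$ for the later children. At a MIN node, $\beta$ is replaced by $\min(\beta,y)$.

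The \emph{cost} is the number of leaves entered with $\alpha<\beta$. These are the leaves probed by the usual procedure, with deep cut-offs, when it follows the same order \cite{KM75,Ba78}. We let the rule see the skipped leaves for free, which only strengthens our lower bounds. The infimum of the expected cost over all rules is $\cost(d)$. If the values are 0 and 1 and the initial window is $(0,1)$, we recover the pruning of AND-OR trees.

Suppose that several sibling sub-trees carry the same ID. Each is selected before any of its leaves is seen. Hence, listed in the order of traversal, they are again independent copies of that ID. In particular, on a sub-tree with IID leaves and a given window, all rules have the same expected cost as the left-to-right rule.

\begin{proposition}\label{prop:map}
Let $d'$ be obtained from an ID $d$ by applying one non-decreasing function $\Phi$ to all leaf values. Then $\cost(d')\le\cost(d)$. Equality holds if $\Phi$ is strictly increasing.
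\end{proposition}

\begin{proof}
A rule for $d$ can be used for $d'$: on seeing $\Phi(x)$ at a leaf, sample $x$ from its conditional law. The function $\Phi$ commutes with maximum and minimum, and $\alpha\ge\beta$ implies $\Phi(\alpha)\ge\Phi(\beta)$. So every skipped leaf is still skipped. If $\Phi$ is strictly increasing, the argument can be reversed.
\end{proof}

Taking $\Phi$ to be a quantile function, we see that all continuous IIDs have the same cost, and that this cost is $W(T)$. We write $\varphi=(1+\sqrt5)/2$ and $\logit z=\ln(z/(1-z))$.

\section{Relationships between Real-Valued and Bi-Valued Costs}\label{sec:iid}

In this section the leaves are IID and uniform on $[0,1]$, and the order is left to right. Let $h$ be the height, and let $b_i$ be the number of children of a node of depth $i$. For $0\le t\le1$, let $q_i(t)$ be the probability that such a child has value at most $t$ if depth $i$ is a MAX layer, and greater than $t$ if it is a MIN layer. Put
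\[
g_i(t)=1+q_i(t)+\dots+q_i(t)^{b_i-1},\qquad c(t)=\prod_{i<h}g_i(t).
\]
Then $c(t)$ is the expected number of leaves with $\alpha\le t<\beta$. It is the cost of the AND-OR tree obtained by reading a value as 0 when it is at most $t$. We call it the \emph{bi-valued cost at $t$}.

The identity below is a form of Baudet's integral formula \cite{Ba78}.

\begin{lemma}\label{lem:integral}
For every balanced tree $T$ with $n$ leaves,
\[
W(T)=c(0)+\sum_{i:\,\mathrm{MAX}}\int_0^1c(t)\,\frac{g_i'(t)}{g_i(t)}\,dt
\ \le\ (1+\ln n)\max_t c(t).
\]
\end{lemma}

\begin{proof}
Consider a leaf whose path has $r_i$ siblings on its left at depth $i+1$. The two ends of its window depend on disjoint sets of leaves, so they are independent. With $0^0=1$,
\[
\Pr[\alpha\le t]=\prod_{i:\,\mathrm{MAX}}q_i(t)^{r_i},\qquad
\Pr[\beta>t]=\prod_{i:\,\mathrm{MIN}}q_i(t)^{r_i}.
\]
The leaf is probed with probability $\Pr[\alpha=-\infty]+\int_0^1\Pr[\beta>t]\,d\Pr[\alpha\le t]$. Let $P$ and $Q$ be the products of the $g_i$ over the MAX layers and over the MIN layers. Summing over all $(r_i)$ gives $W(T)=P(0)Q(0)+\int_0^1QP'\,dt$, which is the identity. On a MAX layer, $g_i$ increases from $1$ to $b_i$, and $\sum_i\ln b_i=\ln n$. The inequality follows.
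\end{proof}

For uniform binary trees, the growth rate of $W(T)$ is $\varphi$ \cite{Pe82}. We shall need an upper bound without a subexponential factor, so we include a proof.

\begin{lemma}\label{lem:phi}
If $T$ is uniform binary of height $h$, then $W(T)=O(\varphi^h)$.
\end{lemma}

\begin{proof}
For $q\in[0,1]$, put $\gamma_0(q)=1$ and $\gamma_{j+1}(q)=(1+q)\gamma_j(1-q^2)$. Since $q_{i-1}=1-q_i^2$, we have
\begin{equation}\label{eq:split}
c(t)=\gamma_h(q_{h-1}(t))=\gamma_{h-1-i}(q_{h-1}(t))\,\gamma_{i+1}(q_i(t)).
\end{equation}
The identity
\[
\varphi\bigl(\varphi^3-(1-q^2)\bigr)-(1+q)(\varphi^3-q)=(\varphi q-1)^2
\]
gives $(\varphi^3-q)\gamma_j(q)\le\varphi^{j+3}$ by induction. Hence $\gamma_j\le2\varphi^j$.

Next we bound the integral of $\gamma_j$. Two steps of the map $q\mapsto1-q^2$ contribute the factor $f(q)=(1+q)(2-q^2)$ to $\gamma_j$. We have $f\le8/3$ and $f(0)=f(1)=2$. In the coordinate $\logit q$, the double step has derivative $4/f(q)\ge3/2$, and it fixes $q=1/\varphi$.

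Suppose that $|\logit q-\logit(1/\varphi)|\ge(2/3)^m$. After $m+O(1)$ double steps, the orbit of $q$ stays so near 0 or 1 that $f\le2.1$. Thus $\gamma_{4m}(q)=O((8/3)^m\,2.1^m)=O(5.6^m)$. The other $q$ form a set of measure at most $(2/3)^m$, on which $\gamma_{4m}\le(8/3)^{2m}$. Therefore $\int_0^1\gamma_j=O(5.6^{j/4})$.

By \eqref{eq:split}, the $i$th integral in Lemma~\ref{lem:integral} is at most $2\varphi^{h-1-i}\int_0^1\gamma_{i+1}$. As $5.6<\varphi^4$, these terms sum to $O(\varphi^h)$. Finally, $c(0)\le2\varphi^h$.
\end{proof}

\section{Main Theorem}\label{sec:main}

We first describe the idea informally. Take a MIN node whose children $A$ and $B$ are MAX nodes with very many children. Each of $A$ and $B$ usually has value 0, and is positive with a small probability $X$. With two values, a positive value in the first child forces a search of the second child, but it also cuts off half of the first child on average. The relative increase of the cost is about $X-X/2=X/2$.

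With real values, choose points and intervals in the order
\[
J_1<y_A<J_2<y_B<J_3 .
\]
Let the positive values of $A$ and $B$ be $y_A$ and $y_B$. Suppose that the sub-trees under $A$ are expensive whenever their window contains $J_2$. Under $B$, let two thirds of the sub-trees be tied in this way to $J_1$, and one third to $J_3$. If $A$ comes first, the value $y_A$ saves nothing in $A$ and forces two thirds of $B$. If $B$ comes first, the value $y_B$ saves a third of $B$ and forces all of $A$. In both cases the increase is about $2X/3$. The construction below lets this advantage multiply over the height of the tree.

\subsection{The Trees}

Fix the constants
\[
K=100,\quad L=10^5,\quad \nu=L\cdot3400^{-K},\quad X=0.009,\quad M=X/\nu^2,\quad D=3LM .
\]
Note that $M=9\cdot10^{-13}\cdot3400^{200}$ is an integer. Let $T_0$ be a single leaf. The top six layers of $T_{k+1}$ are as follows, and every child of a node of layer 6 is the root of a copy of $T_k$.
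\begin{center}
\begin{tabular}{l|cccccc}
layer&1&2&3&4&5&6\\\hline
type&MIN&MAX&MIN&MAX&MIN&MAX\\
number of children&$2$&$M$&$2$&$L$&$K$&$3$
\end{tabular}
\end{center}
The tree $T_k$ has $n=(12KLM)^k\le10^{703k}$ leaves.

\subsection{Upper Bound for Identical Distributions}

\begin{lemma}\label{lem:upper}
On $T_k$ we have $\max_tc(t)=O((1.00535D)^k)$. Consequently, $W(T_k)=O((1.0054D)^k)$.
\end{lemma}

\begin{proof}
Suppose that each child of a node of layer 6 exceeds $t$ with probability $z$. Nodes of layers 6, 4, 2 and 1 then exceed $t$ with the respective probabilities
\[
s=1-(1-z)^3,\quad v=1-(1-s^K)^L,\quad x=1-(1-v^2)^M,\quad \Psi(z)=x^2 .
\]
Let $\Gamma(z)$ be the product of the $g_i$ over the six layers. Then
\[
c(t)=\prod_{j<k}\Gamma(\Psi^j(1-t)),
\]
where $\Psi^j$ is the $j$th iterate.

We first locate the fixed points of $\Psi$, by an argument that goes back to Moore and Shannon \cite{MS56}. In the logit coordinate, $z\mapsto z^b$ has derivative $b/(1+z+\dots+z^{b-1})>1$, and a MAX layer acts in the same way on $1-z$. Thus $\logit\Psi(z)-\logit z$ is strictly increasing on $(0,1)$.

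At $z=10^{-4}$ we have $s>1.01/3400$, so that $s^K>2\cdot3400^{-K}$ and $v\ge2\nu-2\nu^2>1.5\nu$. Hence $Mv^2>0.02$, $x>0.01$ and $\Psi(z)>z$. So $\Psi$ has at most one fixed point $z_*$ in $(0,1)$, and any such point satisfies $z_*<10^{-4}$.

At $z_*$ we have $x=\sqrt{z_*}<0.01$ and $s<0.0003$. From $1-e^{-Mv^2}\le x$ we get $v\le M^{-1/2}$. By convexity in $i$,
\[
\sum_{i<M}(1-v^2)^i\le\sum_{i<M}\Bigl(1-\frac{ix}{M}\Bigr)\le M\Bigl(1-\frac x2+\frac1M\Bigr).
\]
Bounding the factors of layers 1 to 6 in turn, we obtain
\begin{align*}
\Gamma(z_*)&\le(1+x)\cdot M\Bigl(1-\frac x2+\frac1M\Bigr)\cdot(1+v)\cdot L\cdot\frac1{1-s}\cdot3\\
&\le\frac{(1.005+2/M)(1+M^{-1/2})}{0.9997}\,D<1.00531D .
\end{align*}
At the other fixed points, $\Gamma(0)=D$ and $\Gamma(1)=4K<D$.

So $\Gamma\le1.00535D$ on an open neighborhood of the fixed points in $[0,1]$. Outside it, $|\Psi(z)-z|\ge\eta$ for some $\eta>0$. Every orbit of the increasing map $\Psi$ is monotone, and thus has at most $1/\eta$ terms outside the neighborhood. As $\Gamma$ is bounded, the first assertion follows. The second follows from Lemma~\ref{lem:integral}, since $\ln n=O(k)$.
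\end{proof}

\subsection{Interleaving of Sub-trees}

For every bounded non-empty open interval $J\subset(0,\infty)$, we define an ID $d_k(J)$ on $T_k$. Under $d_0(J)$, the only leaf has value 0.

To define $d_{k+1}(J)$, cut $J$ at two points $y_A<y_B$ into three open intervals $J_1<J_2<J_3$ of equal length. Let $A$ and $B$ be the children of the root. Put $y=y_A$ under $A$, and $y=y_B$ under $B$.
\begin{itemize}
\item Each node of layer 4 has one designated child, its \emph{source}. Fix a path from the source down to a leaf. This leaf has value $y$ with probability $\nu$, and 0 otherwise. A leaf that branches off this path at a MIN node has the constant value $y$. A leaf that branches off at a MAX node has the constant value 0. Thus the source has value $y$ with probability $\nu$, and 0 otherwise.
\item Outside the sources, the three children of each node of layer 6 carry
\[
d_k(J_2),\ d_k(J_2),\ d_k(J_2)\ \text{ under }A,\qquad
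d_k(J_1),\ d_k(J_1),\ d_k(J_3)\ \text{ under }B .
\]
\end{itemize}
All leaves are independent, and all values are non-negative.

\begin{lemma}\label{lem:lower}
Put $p=1/12000$ and $\lambda=1.0057D$. Under $d_k(J)$ the following hold.

$(1)$ The root is positive with probability at most $p$.

$(2)$ If the root is entered with a window containing $J$, every rule has expected cost at least $\lambda^k$.
\end{lemma}

\begin{proof}
Both assertions are clear for $k=0$. Assume them for $k$ and all intervals, and consider $d_{k+1}(J)$.

A node of layer 3 is called a \emph{unit}. Each unit has two sources among its grandchildren. Its \emph{ideal value} is the minimum of their values, and the unit \emph{fires} if this minimum is positive. A unit fires with probability $\nu^2=X/M$.

\medskip\noindent
\textbf{Step 1: Values agree with ideal values.}
By (1) for $k$, a node of layer 5 other than a source is positive with probability at most $(3p)^K=4000^{-K}$. So a node of layer 4 has a positive non-source child with probability at most
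\[
L\cdot4000^{-K}=0.85^{100}\,\nu<10^{-6}\nu .
\]
In particular, it is positive with probability at most $2\nu$.

If the value of a unit differs from its ideal value, then it is larger. In that case both children of the unit are positive, and one of them has a positive non-source child. Let $E$ be the event that this happens for at least one of the $2M$ units. Then
\begin{equation}\label{eq:bad}
\Pr[E]\le2M\cdot2\cdot10^{-6}\nu\cdot2\nu=8\cdot10^{-6}X<10^{-7}.
\end{equation}
Outside $E$, the root is positive only if both $A$ and $B$ have a firing unit. Hence it is positive with probability at most $X^2+10^{-7}<p$. This proves (1).

\medskip\noindent
\textbf{Step 2: The cost of one unit.}
Associate the list $(J_2,J_2,J_2)$ with the units of $A$, and $(J_1,J_1,J_3)$ with those of $B$. The \emph{weight} of a unit is the number of entries of its list that are contained in its window. We claim that, conditionally on the history up to its entry, a unit of weight $m$ has expected cost at least
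\begin{equation}\label{eq:unit}
m\,(L-1)(1-2\nu-2p)\,\lambda^k\ \ge\ 0.9998\,mL\lambda^k .
\end{equation}

Let $u$ be the child of the unit that is selected first. Fix one of the $L-1$ non-source children $w$ of $u$, and let $w'$ be the child of $w$ that is selected first. Fix one of the $m$ children of $w'$ whose interval lies in the window of the unit. Call this copy of $T_k$ by the name $S$, and let $J'$ be its interval.

The nodes $u$ and $w'$ are selected before any leaf under their respective parents is seen. So, with probability at least $1-2\nu-2p$, all siblings of $w$ and both siblings of $S$ have value 0. On this event, the window of $S$ is that of the unit, except that the lower end may have been raised to 0. This holds whatever order is used at $u$ and $w'$. The window of $S$ then contains $J'$.

Whether the window of $S$ contains $J'$ is determined when $S$ is entered, and the leaves of $S$ are independent of the history at that moment. By (2) for $k$, the expected cost in $S$ is therefore at least $(1-2\nu-2p)\lambda^k$. Summing over the $m(L-1)$ disjoint copies gives \eqref{eq:unit}.

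\medskip\noindent
\textbf{Step 3: The total weight.}
Let $Z$ be the sum of the weights of all units. Let $Z'$ be the same sum, computed in the same order of traversal but with each unit given its ideal value. Outside $E$ we have $Z=Z'$, and always $Z'\le6M$. By \eqref{eq:bad},
\[
\mathrm E[Z]\ge\mathrm E[Z']-6\cdot10^{-7}M .
\]

In the order of traversal, the $2M$ units fire independently. Call a unit \emph{early} if no sibling before it fires. For each of $A$ and $B$, the expected number of early units is
\[
\sum_{i<M}(1-\nu^2)^i\ge M(1-X/2),
\]
and some unit fires with probability at least $X(1-X/2)$. The rule chooses between $A$ and $B$ before it sees a leaf of either, so there are two cases.

\textbf{Case 1:} $A$ is first. Under $A$, the lower end of the window never exceeds $y_A$, so all $M$ units have weight 3. If one of them fires, then $B$ is entered with the upper end $y_A$. The window of each early unit of $B$ then contains $J_1$, which gives weight 2. Hence
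\[
\mathrm E[Z']\ge3M+X\Bigl(1-\frac X2\Bigr)\cdot2M\Bigl(1-\frac X2\Bigr)
\ge3M\Bigl(1+\frac23X-\frac23X^2\Bigr).
\]

\textbf{Case 2:} $B$ is first. Its early units have weight 3. Its other units have the lower end $y_B$, so their windows contain $J_3$ and their weight is 1. If a unit of $B$ fires, then $A$ is entered with the upper end $y_B$. The window of every unit of $A$ then contains $J_2$, which gives weight 3. Hence
\[
\mathrm E[Z']\ge M+2M\Bigl(1-\frac X2\Bigr)+X\Bigl(1-\frac X2\Bigr)\cdot3M
=3M\Bigl(1+\frac23X-\frac12X^2\Bigr).
\]

In both cases $\mathrm E[Z]\ge1.00594\cdot3M$. By \eqref{eq:unit}, the expected cost is at least $1.00594\cdot0.9998\,D\lambda^k>\lambda^{k+1}$. This proves (2).
\end{proof}

\begin{theorem}[\textbf{Main Theorem}]\label{thm:main}
Let $d_k=d_k((0,1))$, let $n$ be the number of leaves of $T_k$, and let $\varepsilon=10^{-7}$. Then
\[
\cost(d_k)\ge(1.0057D)^k,\qquad W(T_k)=O\bigl((1.0054D)^k\bigr).
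\]
In particular, $\cost(d_k)\ge n^{\varepsilon}W(T_k)$ for all large $k$.
\end{theorem}

\begin{proof}
The two bounds are Lemmas~\ref{lem:lower} and \ref{lem:upper}. For the last assertion, note that $\ln(1.0057/1.0054)>2.9\cdot10^{-4}$, whereas $\varepsilon\ln n<1.7\cdot10^{-4}k$.
\end{proof}

By Lemma~\ref{lem:lower}, the lower bound also holds for the initial window $(0,1)$, the one used for AND-OR trees.

\section{Uniform Binary Trees}\label{sec:binary}

Let $T$ be uniform binary of height $h\ge4$. By changing signs, we may assume that the root is a MAX node. Its two sub-trees are called the \emph{halves}. All constants in this section are independent of $h$.

\subsection{Savings from Deep Cut-offs}

Suppose that a half carries a continuous IID and is entered with the window $(\alpha,\infty)$. Its expected cost depends only on the probability $u$ that its value is at most $\alpha$. We denote this cost by $N(u)$. The function $N$ is continuous and non-increasing, and $N(0)$ is the cost for the full window. Define an atomless measure $\mu$ on $[0,1]$ by
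\[
\mu([0,u])=\varphi^{-h}\,(N(0)-N(u)).
\]
The next lemma says that $N$ falls steeply near 0.

\begin{lemma}\label{lem:mu}
There are constants $C_1,c_1,c_2,u_0>0$ such that
\[
\mu([0,1])\le C_1,\qquad \mu([0,u])\ge c_1u^{3/4}\ \ (u\le u_0),\qquad \int s(1-s)\,d\mu(s)\ge c_2 .
\]
\end{lemma}

\begin{proof}
The first bound follows from $N(0)\le W(T)$ and Lemma~\ref{lem:phi}. For the others, let the leaves be uniform on $[0,1]$ and the order be left to right.

We use the following result of Suzuki and Niida \cite[Section 3]{SN15}. For an IID on a uniform binary tree with an OR root, the quotient $\mathrm{cost}'(x)/\mathrm{prob}'(x)$ decreases in $x$, where $x$ and $\mathrm{prob}(x)$ are the probabilities of the value 0 at a leaf and at the root. In our terms, the bi-valued cost at $t$ of a MAX node of height $j$ is a concave function of the probability $r$ that its value is at most $t$.

This cost equals $\varphi^j$ when all $q_i$ equal $1/\varphi$. By concavity, it is always at least $\min(r,1-r)\varphi^j$. For $r\le1/4$, we improve this bound to
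\begin{equation}\label{eq:sqrt}
\tfrac12\sqrt r\,\varphi^{j-2}.
\end{equation}
For $j\le1$ this is trivial. For $j\ge2$, let $r'$ be the corresponding probability for the first grandchild. Then $\sqrt r=1-(1-r')^2$, so $\sqrt r/2\le r'\le1/2$. The cost of that grandchild alone gives \eqref{eq:sqrt}.

Now let $w$ be the leftmost grandchild of the root of the half. It is a MIN node, and its children $w_1,w_2$ have height $h-4$. Let $x$ be the probability that $w_1$ has value at most $\alpha$. Then $u$ is an increasing function of $x$ that does not depend on $h$, and $u\le2(2x)^2=8x^2$.

Take $\alpha<\alpha'$, with corresponding $u<u'$ and $x<x'\le1/4$. Every leaf probed for $\alpha'$ is probed for $\alpha$. Suppose that $w_1$ has a value $y\in(\alpha,\alpha']$. Then $w_2$ is skipped for $\alpha'$, while for $\alpha$ it has the window $(\alpha,y)$. With this window, its expected cost is at least its bi-valued cost at any $t\in(\alpha,y)$, and by continuity also at $t=y$. From \eqref{eq:sqrt} we get
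\[
\mu([u,u'])\ge\frac{1}{2\varphi^{6}}\int_x^{x'}\sqrt r\,dr .
\]
Taking $x=0$ and using $x'\ge\sqrt{u'/8}$ gives the second bound. Taking $x=1/8$ and $x'=1/4$ gives the third.
\end{proof}

\subsection{Balancing the Two Orders}

\begin{theorem}\label{thm:binary}
There is $\kappa>0$ such that, for every $h\ge4$, the uniform binary minimax tree $T$ of height $h$ has an ID $d$ with
\[
\cost(d)\ge(1+\kappa)\,W(T).
\]
The restriction of $d$ to each half can be taken to be a continuous IID.
\end{theorem}

\begin{proof}
Let $\delta\in(0,1)$ be a small constant, and write $(a)_+=\max(a,0)$. For $\delta\le u_0$, Lemma~\ref{lem:mu} gives
\begin{equation}\label{eq:I}
I:=\int(\delta-s)_+\,d\mu(s)\ge\frac\delta2\,\mu([0,\delta/2])\ge c_1(\delta/2)^{7/4}.
\end{equation}
Put $\theta(s)=(1-s)(1-\Lambda s)$, where $\Lambda$ is chosen so that
\begin{equation}\label{eq:balance}
\delta\int\theta\,d\mu=I/2 .
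\end{equation}
Since $(\delta-s)_+\le\delta(1-s)$, we have $0\le\Lambda\le C_1/c_2$. Thus $|\theta|$ and $|\theta'|$ are at most $C_2:=1+C_1/c_2$ on $[0,1]$. For $\delta<1/C_2$, the function
\[
G(s)=\begin{cases}\delta(1+s)&(-1\le s\le0),\\ s+\delta\theta(s)&(0\le s\le1)\end{cases}
\]
is a continuous, strictly increasing distribution function on $[-1,1]$.

The distribution function of a half with IID leaves is obtained from that of a leaf by applying an increasing homeomorphism of $[0,1]$. So we can choose continuous IIDs on the halves $A$ and $B$ such that the value of $A$ is uniform on $[0,1]$ and the value of $B$ has the distribution function $G$. Let $d$ be the resulting ID.

The first half costs $N(0)$. The second half costs $\mathrm E[N(U)]$, where $U$ is its distribution function evaluated at the value of the first half. For a continuous IID on the whole tree, $U$ is uniform. By the definition of $\mu$, the expected cost under $d$ is therefore
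\begin{equation}\label{eq:gain}
W(T)+\varphi^h\int\bigl(\Pr[U<s]-s\bigr)\,d\mu(s).
\end{equation}

\textbf{Case 1:} $B$ is first. Then $\Pr[U<s]=G(s)$ for $0<s\le1$. By \eqref{eq:balance}, the integral in \eqref{eq:gain} equals $I/2$.

\textbf{Case 2:} $A$ is first. Then $H(s):=\Pr[U<s]$ is $0$ for $s<\delta$, and is $G^{-1}(s)$ for $s\ge\delta$. We claim that
\[
H(s)-s\ge(\delta-s)_+-\delta\theta(s)-C_2^2\delta^2\qquad(0\le s\le1).
\]
For $s<\delta$, this follows from $\theta(s)\ge1-C_2\delta$. For $s\ge\delta$, we have $H(s)-s=-\delta\theta(H(s))$. Hence $|H(s)-s|\le C_2\delta$ and $|\theta(H(s))-\theta(s)|\le C_2^2\delta$, which proves the claim.

So the integral in \eqref{eq:gain} is at least $I/2-C_1C_2^2\delta^2$. By \eqref{eq:I}, this is at least $I/4$ once $\delta$ is small enough, independently of $h$.

Thus $\cost(d)\ge W(T)+\frac14c_1(\delta/2)^{7/4}\varphi^h$. Lemma~\ref{lem:phi} completes the proof.
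\end{proof}

\section{Constraints on the Root}\label{sec:root}

For real values, the counterpart of fixing $r$ in Theorem~\ref{thm:known} is to fix the law of the root. No continuous choice of this law restores the theorem.

\begin{corollary}\label{cor:root}
Let $\rho$ be a continuous law on the reals. For all large $k$, the tree $T_k$ has an ID with root law $\rho$ and cost at least $n^\varepsilon W(T_k)$. Every uniform binary tree $T$ of height at least $4$ has an ID with root law $\rho$ and cost at least $(1+\kappa/2)W(T)$.
\end{corollary}

\begin{proof}
We modify the IDs of Theorems~\ref{thm:main} and \ref{thm:binary}, losing an arbitrarily small amount $\eta$ of cost.

The ID $d_k$ uses finitely many values. Add to each leaf an independent uniform perturbation, positive and smaller than every gap between these values. Rounding down recovers $d_k$, so by Proposition~\ref{prop:map} the cost does not decrease. Thus in both cases we may assume that all leaf laws are continuous.

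Next, independently replace each leaf value by a standard Gaussian with probability $\eta/n^2$. This changes the expected cost of any rule by at most $\eta$. The distribution function $R$ of the root is now continuous and strictly increasing on the whole line.

Finally, apply to every leaf the function $R$ followed by the quantile function of $\rho$. This map is strictly increasing, because $\rho$ has no atoms. It preserves the cost by Proposition~\ref{prop:map}, and it gives the root the law $\rho$.
\end{proof}

\section{Comparison with Repeated Tests}\label{sec:compare}

Instead of traversing the tree once, one can find the value of the root by bisection, using bi-valued tests of the form ``is the value greater than $t$?''\ (see \cite{Pe80,BBS25} for such test-based methods). On our distributions, this is polynomially faster than alpha-beta pruning with any ordering.

\begin{corollary}
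For all large $k$, bisection finds the value of $T_k$ under $d_k$ with at most $n^{-\varepsilon}\cost(d_k)$ probes in expectation.
\end{corollary}

\begin{proof}
All values under $d_k$ are multiples of $3^{-k}$ in $[0,1)$, so $2k$ tests suffice. Conditionally on the leaves probed so far, each test is the evaluation of a balanced AND-OR tree under an ID. By Theorem~\ref{thm:known} and the remark after it, this can be done with expected cost at most $\max_tc(t)$. By Lemma~\ref{lem:upper}, the total is $O((1.0054D)^k)$. Now compare with Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusive Remarks}

Our lower bounds concern alpha-beta pruning, as do the results of \cite{SN15,PPNTY17}. Section~\ref{sec:compare} shows that the lower bound for $d_k$ does not hold for arbitrary algorithms. We do not know whether an IID is the hardest real-valued ID when all algorithms are allowed.

The constants in Theorem~\ref{thm:main} were chosen to keep the verification short. The branching number $M$ is about $10^{694}$, and we have not tried to maximize $\varepsilon$. Its content is that the exponential growth rates for IDs and for IIDs can differ.

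For uniform binary trees we have proved only a constant gap, and we leave open whether the gap stays bounded as the height grows. The proof of Theorem~\ref{thm:binary} rests on a deep cut-off, which first occurs at height 4. It gives no information about smaller heights.

\end{document}
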